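# Stable Matching with Contingent Priorities: Hardness with Lists of Length Two and a Dichotomy for Boundedly Many Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rios, Bobbio, Carvalho and Torrico (2024) showed that it is NP-complete to decide whether a stable matching exists under contingent sibling priorities, even with two levels and families of size two. We show that the problem remains NP-complete when each student lists at most two schools, all schools share one lottery, and families have size at most two. This holds with one level and two seats per school, with two levels and unit capacities, and with only two schools and unit capacities. It covers absolute priorities with a family lottery and partial priorities with an individual lottery. For markets with one priority group and any fixed bound on the number of levels, we give algorithms that complete a dichotomy in family size, list length, capacity and number of schools. The dichotomy extends to unboundedly many levels, apart from one case involving twins. On the hard classes, it is NP-hard even to distinguish markets with a stable matching from markets in which a constant fraction of the students block every matching. Finally, under absolute priorities, changing each capacity by at most two restores existence for families of size at most two, whereas for families of size three the hardness survives proportional changes to all capacities.

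## 1. Introduction

Deferred acceptance (Gale and Shapley 1962) finds a stable matching whenever schools rank their applicants in advance. Sibling priority breaks this premise when two children of a family apply in the same year, because the rank of one child at a school depends on whether the other is admitted there. The issue arises at national scale in Chile (Correa et al. 2022).

Rios et al. (2024) formalize two kinds of such *contingent* priorities. Under *absolute* priorities, a student with an admitted sibling overtakes everyone without one. Under *partial* priorities, she only inherits her sibling's lottery number. Their Theorem 1 states that deciding the existence of a stable matching under absolute priorities is NP-complete with families of size at most two, two levels (grades) and family-level lotteries. Their Theorem 2 is the analogue for partial priorities and individual lotteries.

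The reduction behind their Theorem 1 uses two levels, different orders at different schools, and lists of up to six schools. It therefore leaves a clearinghouse several possible remedies: running one lottery, treating one level at a time, shortening the lists, tolerating a few complaints, or adjusting capacities. Our goal is to determine which of these remedies work.

### 1.1. Contributions

We assume throughout that there is one priority group, so that lotteries alone determine the initial priorities. This only strengthens the hardness results, but it is a restriction on the positive ones.

**Hardness.** The problem is NP-complete with a single lottery, lists of length at most two and families of size at most two (Theorem 1). One level suffices, and so do two schools if there are many levels. For absolute priorities, the one-level case is hard even with a family lottery and identical lists for siblings. For partial priorities the lottery is individual.

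**Classification.** We give polynomial algorithms that match these hardness results. They determine the complexity under every combination of bounds on family size, list length, capacity, number of levels and number of schools, with one exception (Theorem 2). For absolute priorities with lists of length one and unboundedly many levels, we must assume that no two siblings share a level.

**Approximate stability.** On each hard class, it is NP-hard to distinguish markets with a stable matching from markets in which a constant fraction of the students block every matching (Theorem 3).

**Capacity changes.** Under absolute priorities, the effect of adjusting capacities depends sharply on family size (Theorem 4). For families of size at most two, changes of at most two seats always suffice. For size three, the problem stays hard even if each capacity may grow by any fixed factor or shrink by any fixed fraction below one half.

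### 1.2. Organization

Section 2 reviews related work and Section 3 recalls the model. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

## 2. Literature

**Matching with families.** The closest work is Rios et al. (2024), and we know of no sharper complexity result for their model. Correa et al. (2022) describe the Chilean mechanism, and Dur et al. (2022) require siblings to be placed together. Aziz et al. (2026) prove hardness results for fairness notions in which families have joint preferences and priorities are fixed.

**Matching with couples.** With couples, existence is NP-complete (Ronn 1990), even with a master list (Biró et al. 2011) or lists of length two (Biró et al. 2014). Csáji et al. (2023) and Hu and Plaxton (2026) study further restrictions, and Manlove et al. (2016) study almost stable matchings. In these models the difficulty comes from joint preferences. Here preferences are individual and it is the priorities that move, so new reductions are needed. Ours borrow the view of stable matchings as fixed points of Boolean networks (Subramanian 1994). The network we use is a version of the classical encoding of satisfiability by digraph kernels (Chvátal 1973).

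**Capacity changes and cutoffs.** Nguyen and Vohra (2018) show that changing each capacity by at most two restores stability with couples. Wu et al. (2026) reduce the bound to one, using matchings induced by cutoffs. Theorem 4(a) uses a market-clearing cutoff argument in the spirit of Azevedo and Leshno (2016), followed by the rounding method of Nguyen and Vohra. Its new ingredient is a cutoff scale that encodes contingent priorities.

## 3. Model

We use the model of Rios et al. (2024), with some additional vocabulary.

**Students and schools.** There are $n$ students, partitioned into families. Each student belongs to a level, and siblings in the same level are *twins*. School $c$ has $q_c^\ell$ seats in level $\ell$. A *cell* is a pair $\gamma=(c,\ell)$ with capacity $q_\gamma=q_c^\ell>0$.

**Preferences and matchings.** Each student has a strict list of acceptable schools, all of which have seats in her level. A matching $\mu$ assigns each student to a listed school or leaves her unassigned, and respects the capacities.

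**Lotteries.** Each school $c$ gives the students distinct numbers $p_{s,c}$. Student $s$ is *ahead of* $s'$ if $p_{s,c}<p_{s',c}$. The words "ahead" and "behind" always refer to the lottery. There is a *single* lottery if $p_{s,c}$ does not depend on $c$. A lottery is at the *family level* if the members of each family are consecutive.

### 3.1. Contingent Priorities

Fix a matching $\mu$. A student $s$ *demands* $c$ if she lists $c$ and weakly prefers it to $\mu(s)$.

**Definition 1 (Providers).** A student of level $\ell$ who demands $c$ is *entitled* at $c$ if fewer than $q_c^\ell$ students of level $\ell$ who demand $c$ are ahead of her. She is a *provider* at $c$ if she is entitled at $c$, is assigned to $c$, and has a sibling who demands $c$. The *effective provider* of a family at $c$ is its provider with the smallest lottery number.

We describe the contingent order of a school by *keys*, which are compared lexicographically. Smaller keys are better.

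**Definition 2 (Absolute and Partial Priorities).** Under *absolute* priorities, $s$ is *prioritized* at $c$ if one of her siblings is the effective provider at $c$, or if she is the effective provider and has a sibling assigned to $c$. Her key is $(0,p_{s,c})$ if she is prioritized. Otherwise she has the *default* key $(1,p_{s,c})$.

Under *partial* priorities, the key of $s$ is $(\min\{p_{s,c},p_{e,c}\},\,p_{s,c})$ if her family has an effective provider $e$ at $c$. Otherwise she has the *default* key $(p_{s,c},p_{s,c})$.

These keys induce exactly the orders in Definitions 3 and 4 of Rios et al. (2024).

**Definition 3 (Contingent Stability).** A student $s$ of level $\ell$ *blocks* the cell $(c,\ell)$ if she prefers $c$ to $\mu(s)$ and the cell has an empty seat or holds a student with a larger key. In the latter case she *envies* that student. A cell is *stable* if nobody blocks it. A matching is *contingent stable* if all cells are stable.

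We write EXISTENCE for the problem of deciding whether a contingent stable matching exists.

**Example 1.** A school has one level and two seats, and priorities are absolute. The lottery order is $y,x,t,t'$, where $t,t'$ are twins. Students $y,t,t'$ demand the school. If $x$ does not demand it, then $t$ is entitled and the twins take both seats. If $x$ demands it, neither twin is entitled and the seats go to $y$ and $x$. Thus the arrival of a competitor helps $y$. Our reductions use this effect as a negation. $\square$

**Remark 1.** Under absolute priorities, two twins who list only a school with one seat have no contingent stable matching. If the first is admitted, the second is prioritized and envies her. If the second is admitted, the first envies her. The integer program of Rios et al. does not count envy toward a twin who is ahead. We follow their definition, which does count it, but none of our reductions relies on such envy.

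## 4. Properties

### 4.1. Existence and Complexity

Our main result strengthens both hardness theorems of Rios et al. (2024).

**Theorem 1.** *Under either absolute or partial priorities, EXISTENCE is NP-complete for markets with a single lottery, families of size at most two and lists of length at most two. This holds on each of the following classes:*

*(a) one level and two seats per school;*

*(b) two levels, one seat per cell and no twins;*

*(c) two schools, one seat per cell and no twins.*

*Under absolute priorities, the lottery can be taken at the family level, and in (a) and (b) siblings can also be required to submit identical lists.*

For partial priorities an individual lottery is necessary, since family lotteries reduce contingent stability to ordinary stability (Rios et al. 2024, Proposition 2).

The next three propositions show what happens when the restrictions are tightened further.

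**Proposition 1.** *Suppose that all lists have length at most one. Under partial priorities, a contingent stable matching exists and can be found in polynomial time. Under absolute priorities, one can find in polynomial time a matching in which a student blocks only by envying a twin who is ahead of her. Without twins, this matching is contingent stable.*

**Proposition 2.** *With one level and one seat per school, EXISTENCE is solvable in polynomial time under either type of priority.*

**Proposition 3.** *With $k$ cells, EXISTENCE is solvable in time $(n+1)^{O(k)}$ under either type of priority, for families of any size.*

Together with Theorem 1, they give the following classification.

**Theorem 2.** *Fix a type of priority and upper bounds $F,\Lambda,Q,L,M\in\{1,2,\dots,\infty\}$ on family size, list length, seats per cell, number of levels and number of schools, respectively. If priorities are absolute, $L=\infty$ and $\min\{\Lambda,M\}=1$, assume also that there are no twins. Then EXISTENCE is NP-complete if*
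$$\min\{F,\Lambda,M\}\ge2,\qquad \max\{Q,L\}\ge2,\qquad \max\{L,M\}=\infty,$$
*and it is solvable in polynomial time otherwise.*

### 4.2. Approximate Stability

An NP-completeness proof leaves open whether a few exceptions could repair every market. We show that linearly many may be needed, and that such markets are hard to recognize.

**Theorem 3.** *There is $\varepsilon>0$ such that, for each type of priority and each class in Theorem 1, it is NP-hard to distinguish between the following cases:*

*(i) a contingent stable matching exists;*

*(ii) for every change of the cells' capacities and every matching of the resulting market, at least $\varepsilon n$ cells are changed or unstable.*

*Moreover, under the Exponential Time Hypothesis, EXISTENCE cannot be solved in time $2^{o(n)}$ on any of these classes.*

A student blocks at most two cells here. So in case (ii), at the original capacities, every matching has at least $\varepsilon n/2$ blocking students. The theorem also limits the *soft* priorities of Rios et al., under which the clearinghouse may ignore effective providers. Ignoring one provider affects at most two cells, so in case (ii) at least $\varepsilon n/2$ providers must be ignored. The time bound is tight up to the constant in the exponent, because these markets have at most $3^n$ matchings.

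### 4.3. Capacity Changes

Theorem 3 rules out repairs that touch few cells. Small changes to all cells behave differently.

**Theorem 4.** *Consider absolute priorities.*

*(a) If families have size at most two, there are nonnegative integer capacities $q'$, with $|q'_\gamma-q_\gamma|\le2$ for every cell $\gamma$, that admit a contingent stable matching.*

*(b) Fix $\delta\in(0,\frac12)$ and an integer $K\ge1$. It is NP-hard to distinguish markets that have a contingent stable matching from markets that have none for any integer capacities $q'$ with*
$$(\tfrac12+\delta)\,q_\gamma\le q'_\gamma\le Kq_\gamma\quad\text{for every cell }\gamma.$$
*This holds with families of size at most three, lists of length at most two, six levels, a single family-level lottery, and all capacities above any prescribed constant.*

In particular, part (a) fails for families of size three, whatever constant replaces two.

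## 5. Conclusions

Contingent priorities are hard to implement exactly even with one lottery, one level and two choices per student. Tolerating a sufficiently small fraction of blocking students does not remove the difficulty. Under absolute priorities, small capacity changes restore existence for pairs of siblings but not for triples.

One case of the classification remains open: absolute priorities with lists of length one, unboundedly many levels and twins. By Proposition 1, the only obstacle to existence there is the envy described in Remark 1. We also do not know whether the bound in Theorem 4(a) can be lowered to one, or whether such capacities can be found efficiently.

## A. Appendix to Section 3

We use the following facts throughout.

**Lemma 1.** *Fix a matching and a school $c$.*

*(i) A cell $(c,\ell)$ is stable if and only if it holds the $q_c^\ell$ students with the smallest keys among those of level $\ell$ who demand $c$, or all of them if there are fewer.*

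*(ii) If a family has no entitled member assigned to $c$, or at most one member who demands $c$, then its members have default keys at $c$.*

*(iii) Under absolute priorities, suppose that a family has an entitled member assigned to $c$. Then a member who demands $c$ is prioritized if and only if she has a sibling assigned to $c$.*

*Proof.* Part (i) restates Definition 3. In (ii) the family has no provider. In (iii), a prioritized student has a sibling at $c$ by definition. Conversely, suppose that $s$ demands $c$ and has a sibling at $c$. Then two members demand $c$, so the entitled member is a provider and the family has an effective provider. Whether this is $s$ or a sibling, $s$ is prioritized. $\square$

## B. Appendix to Section 4.1: Algorithms

### B.1. Proof of Proposition 1

Every student demands the school she lists, whatever the matching. Hence the set of entitled students is fixed, and each school can be treated separately. Fix a school and restrict each family to the school's applicants.

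**Partial priorities.** To *process* a student is to admit her if her level has a free seat and to reject her otherwise. Repeatedly process the first unprocessed student $s$ in the lottery. If she is admitted, immediately process her unprocessed siblings in lottery order.

When such an $s$ is admitted, nobody in her level has been rejected. So everyone ahead of her in that level has been admitted, and she is entitled. She has the best lottery number among the admitted members of her family, so she is its effective provider whenever she has a sibling. Consequently the students are processed in increasing order of their final keys, and Lemma 1(i) gives stability.

**Absolute priorities.** We maintain a set $A$ of admitted students with three properties:

1. Each level is full or has admitted all its applicants.
2. Each family that meets $A$ has an entitled member in $A$.
3. If a family has at least two entitled members, they are all in $A$.

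Initially $A$ is the set of entitled students. By property 2 and Lemma 1, a student is prioritized exactly when she has a sibling in $A$. Properties 2 and 3 then have two consequences. A prioritized student outside $A$ is not entitled. A non-prioritized student in $A$ is entitled, and she is both the only entitled and the only admitted member of her family.

While some $s\notin A$ envies some $a\in A$ who is not a twin ahead of her, replace $a$ by $s$. There are three cases.

- If $a$ is prioritized, then $s$ is prioritized and ahead of $a$. So $s$ is not entitled, and neither is $a$.
- If $s$ is prioritized and $a$ is not, then $a$ is entitled and $s$ is not. So $a$ is ahead of $s$, and by the choice of $a$ they are not siblings.
- If neither is prioritized, then $a$ is entitled and $s$ is ahead of $a$. So $s$ is entitled too.

In each case, $s$ is entitled or retains an entitled sibling in $A$. An entitled $a$ leaves only if she is the only entitled and only admitted member of her family. The three properties are therefore preserved.

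Give each student a weight equal to her position in the lottery, plus $n$ if she is entitled. In all three cases the total weight of $A$ decreases. The procedure thus stops after at most $2n^2$ replacements, with the required matching. $\square$

### B.2. Proof of Proposition 2

Under partial priorities, the only possible provider at a school is its holder. A student then has a smaller key than the holder exactly when she is ahead of the holder. Contingent stability is therefore ordinary stability, and a stable matching always exists.

Under absolute priorities, a holder is never prioritized, so contingent stability implies ordinary stability. In an ordinarily stable matching every holder is entitled. By Lemma 1, a matching is therefore contingent stable if and only if it is ordinarily stable and nobody prefers a school held by her sibling.

Run the following variant of deferred acceptance. Each student applies to the best listed school that has not rejected her. A school rejects a current applicant $s$ whenever another student who has applied to it, now or earlier, is ahead of $s$ or is a sibling of $s$. At termination each school has at most one current applicant, which defines a matching $\nu$. If every school that received an application is occupied, then $\nu$ is contingent stable by the characterization above.

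Conversely, suppose that a contingent stable matching $\mu$ exists. We claim that no student $s$ is ever rejected by $\mu(s)$. Consider the first such rejection, caused by a student $s'$ at $c=\mu(s)$. All schools that $s'$ prefers to $c$ have already rejected her, so none of them is $\mu(s')$. Hence $s'$ prefers $c$ to $\mu(s')$, which contradicts the characterization.

It follows that every student matched by $\mu$ is matched by $\nu$. It also follows that, under $\mu$, each student demands every school to which she applied. So $\mu$ fills every school that received an application. Since $\nu$ matches at least as many students and uses only these schools, it fills them too. Thus a contingent stable matching exists if and only if $\nu$ fills every school that received an application. $\square$

### B.3. Proof of Proposition 3

We may assume that there are at most $k$ schools. For each cell $\gamma$, guess two values, either of which may be $\infty$:

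- an admission cutoff $\alpha_\gamma$, among the $O(n^2)$ possible keys;
- an entitlement cutoff $\beta_\gamma$, among the lottery numbers.

For each family, enumerate its *plans*. A plan specifies, for each school, the family's effective provider (or none) and whether at least two members are assigned there. There are at most $(2n+2)^k$ plans.

A plan determines the keys of all members. Assign each member to her best listed school at which her key is at most the admission cutoff, if there is one. From this assignment recompute the data in the plan, replacing entitlement by the test $p_{s,c}\le\beta_\gamma$. Keep the plan only if the result agrees with it.

Given one retained plan per family, let $N_\gamma$ be the number of students assigned to $\gamma=(c,\ell)$. Let $E_\gamma$ be the number of students of level $\ell$ who demand $c$ and have $p_{s,c}\le\beta_\gamma$. We seek plans such that, for every $\gamma$,
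$$N_\gamma\le q_\gamma,\ \text{with equality if }\alpha_\gamma<\infty;\qquad E_\gamma\le q_\gamma,\ \text{with equality if }\beta_\gamma<\infty.\tag{1}$$
The vector $(N,E)$ is a sum over families and lies in $\{0,\dots,n\}^{2k}$. Dynamic programming over the families therefore decides whether (1) can be met. Over all guesses, the running time is $(n+1)^{O(k)}$.

Suppose that (1) holds. The condition on $E_\gamma$ makes the test $p_{s,c}\le\beta_\gamma$ equivalent to entitlement for students who demand $c$. So the planned keys are the true keys. A student who prefers $c$ to her assignment has a key above a finite cutoff. That cell is full of students with smaller keys, so she does not block.

Conversely, take a contingent stable matching. Let $\alpha_\gamma$ be the largest key in $\gamma$ if the cell is full, and $\infty$ otherwise. Let $\beta_\gamma$ be the $q_\gamma$-th smallest lottery number among the students who demand the cell, or $\infty$ if there are fewer. The true plans reproduce the matching, are retained, and satisfy (1). $\square$

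## C. Appendix to Sections 4.1 and 4.2: Complexity

Keys can be computed from a matching in polynomial time, so EXISTENCE is in NP. All reductions in this appendix start from one network.

### C.1. A Signed Network

Let $\varphi$ be a 3-CNF formula with $m$ clauses. For each literal $\lambda$ that occurs in $k\ge0$ clauses, create a path $P_\lambda$ with nodes numbered $0,\dots,2k+1$. For each clause $C$, create a path $P_C$ with nodes $0,1$. A *positive* arc leads from each node to the next node of its path. Each odd-numbered node also sends one *negative* arc:

- Nodes $1,3,\dots,2k-1$ of $P_\lambda$ send theirs to the first nodes of the $k$ paths $P_C$ with $\lambda\in C$, one to each.
- The last node of $P_\lambda$ sends its arc to the first node of $P_{\bar\lambda}$.
- The last node of $P_C$ sends its arc to the first node of $P_C$.

We write $v^+$ and $v^-$ for the heads of the positive and negative arcs leaving $v$, when these exist. Even nodes are on *side* 1 and odd nodes are on *side* 2. Let $\lhd$ order the nodes path by path, with literal paths before clause paths and each path in its own order.

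The network has $O(m)$ nodes, each with at most five neighbors, and it has three further properties.

- **(N1)** Every arc joins opposite sides.
- **(N2)** A first node has only negative incoming arcs and no negative outgoing arc. Every other node has exactly one incoming arc, which is positive.
- **(N3)** A last node has no positive outgoing arc. Every arc leaving any other node goes forward in $\lhd$.

A *state* gives each node a value $\xi_v\in\{0,1\}$. A positive arc leaving $v$ is *on* if $\xi_v=1$, and a negative one is on if $\xi_v=0$. A node $w$ is *balanced* when $\xi_w=1$ holds if and only if some arc entering $w$ is on.

**Lemma 2.** *If $\varphi$ is satisfiable, some state balances all nodes. Conversely, suppose that each variable occurs in at most $B$ clauses and that some state has $r$ unbalanced nodes. Then some truth assignment falsifies at most $Br$ clauses.*

*Proof.* Given a satisfying assignment, put 0 on the paths of true literals and 1 on all other paths. Every node is then balanced.

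Conversely, given a state, make $X$ true if and only if the first node of $P_X$ has value 0. If all nodes of $P_X$ and $P_{\bar X}$ are balanced, these paths are constant and have opposite values. Their negative arcs are then on exactly for the true literal.

Suppose that a clause $C$ is false, and that all nodes of $P_C$ and of the paths of its variables are balanced. The only arc entering the first node $w$ of $P_C$ that can be on comes from $P_C$ itself. Hence $\xi_w=1-\xi_w$, a contradiction. So each false clause can be charged to an unbalanced node on one of these paths, and each node is charged at most $B$ times. $\square$

**Lemma 3.** *For each type of priority and each class in Theorem 1, one can build in polynomial time a market with $O(m)$ students that satisfies all the stated restrictions. Each cell belongs to one node, each matching $\mu$ defines a state $\xi^\mu$, and the following hold.*

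*(i) If some state balances all nodes, the market has a contingent stable matching.*

*(ii) Let $\mu$ be a matching, possibly for changed capacities. Suppose that the cells of all nodes within undirected distance two of $w$ are unchanged and stable. Then $w$ is balanced in $\xi^\mu$.*

We prove Lemma 3 by three constructions. In each of them, $v$ denotes a node on side $i$, and $j=3-i$. The student $y_v^\pm$ is the *carrier* of the arc $(v,v^\pm)$. List entries and siblings that refer to a missing arc are omitted.

### C.2. Absolute Priorities with One or Two Levels

**Instance Construction.** Node $v$ has two schools, $a_v$ and $b_v$, each with one seat in level 1 and one in level 2. It has the following students.

| Student | Level | List | Sibling |
|---|---|---|---|
| $t_v$ | $i$ | $a_v\succ b_v$ | $t'_v$ |
| $t'_v$ | $j$ | $a_v\succ b_v$ | $t_v$ |
| $y_v^-$ | $j$ | $a_v\succ a_{v^-}$ | none |
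| $y_v^+$ | $j$ | $b_v\succ a_{v^+}$ | none |

The lottery starts with the students $y_v^-$ of first nodes, followed by the other students $y_v^-$. Then come the blocks $t_v,t'_v,y_v^+$ in the order $\lhd$. This is a single family-level lottery, and the market is in class (b). Merging the two levels gives a market in class (a). We analyze both markets together.

By (N1), the carriers of arcs entering $v$ are in level $i$. They are all ahead of $t_v$, where for a positive arc we use (N3).

**Claim 1.** *The cells of $v$ are all stable if and only if they are filled as follows.*

1. *If no incoming carrier demands $a_v$, then $a_v$ holds $t_v,t'_v$ and $b_v$ holds only $y_v^+$.*
2. *Otherwise, $a_v$ holds $y_v^-$ and the first incoming carrier in the lottery who demands it, and $b_v$ holds $t_v,t'_v$.*

*Proof.* In case 1, exactly $y_v^-,t_v,t'_v$ demand $a_v$. In both markets $t_v$ is entitled and $t'_v$ is not. If $t_v$ were not admitted, all keys would be default and $t_v$ would block. So she is admitted, and $t'_v$ is prioritized. If $t'_v$ were not admitted, she would find an empty seat or envy $y_v^-$. Hence the siblings hold $a_v$. This is stable, because both are prioritized. Only $y_v^+$ then demands $b_v$.

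In case 2, neither sibling is entitled at $a_v$. With two levels, $t_v$ is behind a carrier and $t'_v$ is behind $y_v^-$. With one level, both are behind these two students. So all keys at $a_v$ are default. By (N2), either $y_v^-$ is ahead of all incoming carriers or there is only one such carrier. In both markets, therefore, the seats go to $y_v^-$ and the first demanding carrier. The siblings then demand $b_v$. They are ahead of $y_v^+$, who is never prioritized, so they take both seats. $\square$

Set $\xi^\mu_v=0$ if $\mu(t_v)=a_v$, and $\xi^\mu_v=1$ otherwise. If the cells of $v$ are unchanged and stable, Claim 1 gives two facts:

- $\xi^\mu_v=1$ if and only if some incoming carrier demands $a_v$;
- the carrier of an arc leaving $v$ demands her second choice if and only if that arc is on.

Apply the first fact at $w$ and the second at the tails of the arcs entering $w$. This proves Lemma 3(ii).

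For (i), take a state that balances all nodes. Fill the schools of $v$ as in case 1 if $\xi_v=0$. If $\xi_v=1$, fill them as in case 2, using the first carrier of an incoming arc that is on. A carrier misses her first choice exactly when her arc is on. So nobody is assigned twice, and the carriers who demand $a_v$ are those of the incoming arcs that are on. By balance and Claim 1, every cell is stable.

### C.3. Partial Priorities with One or Two Levels

**Instance Construction.** Use the same schools, with the following students.

| Student | Level | List | Sibling |
|---|---|---|---|
| $g_v$ | $j$ | $a_v$ | $y_u^+$, where $u^+=v$ |
| $h_v$ | $i$ | $a_v\succ b_v$ | $y_v^-$ |
| $y_v^+$ | $j$ | $b_v\succ a_{v^+}$ | $g_{v^+}$ |
| $d_v$ | $i$ | $b_v$ | none |
| $y_v^-$ | $j$ | $b_v\succ a_{v^-}$ | $h_v$ |

The single lottery starts with all students $g_v$. Next come the blocks $h_v,y_v^+,d_v,y_v^-$ of the nodes that are not first nodes, and then the blocks of the first nodes. The market is in class (b), and merging the levels gives class (a).

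**Claim 2.** *The cells of $v$ are all stable if and only if they are filled as follows.*

1. *If no incoming carrier demands $a_v$, then $a_v$ holds $g_v,h_v$ and $b_v$ holds $y_v^+,d_v$.*
2. *Otherwise, $a_v$ holds $g_v$ and the first incoming carrier in the lottery who demands it, and $b_v$ holds $h_v,y_v^-$.*

*Proof.* Among the applicants to $a_v$, student $g_v$ has the smallest key and is entitled, so she must be admitted. The other seat is contested by $h_v$, whose key is default, and the demanding carriers. If $v$ is a first node, these carriers have default keys and, by (N2), are ahead of $h_v$. Otherwise the only carrier is the sibling of $g_v$. If she demands $a_v$, she inherits the number of $g_v$ and precedes $h_v$. This proves the statements about $a_v$.

At $b_v$, the students $y_v^+$ and $d_v$ always have default keys. In case 1, $h_v$ does not demand $b_v$. Then $y_v^-$ has her default key too, and the seats go to $y_v^+$ and $d_v$. In case 2, $h_v$ demands $b_v$ and has the smallest key, so she is admitted and entitled. Her sibling $y_v^-$ then has the second smallest key and takes the other seat. $\square$

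Set $\xi_v^\mu=0$ if $\mu(h_v)=a_v$, and $\xi_v^\mu=1$ otherwise. Claim 2 gives the same two facts as Claim 1, and both parts of Lemma 3 follow exactly as in Appendix C.2.

### C.4. Two Schools

**Instance Construction.** There are two schools, $c_1$ and $c_2$. Each node $v$ is a level, with a *home* cell $(c_i,v)$ and an *away* cell $(c_j,v)$ of one seat each. Each last node $v$ also has a private level with one seat at $c_j$. The students are as follows.

| Student | Level | List | Sibling |
|---|---|---|---|
| $x_v$ | $v$ | $c_i\succ c_j$ | $y_v^+$, or $g_v$ if $v$ is last |
| $h_v$ | $v$ | $c_j$ | $y_v^-$ |
| $y_v^+$, if $v^+$ exists | $v^+$ | $c_j$ | $x_v$ |
| $y_v^-$, if $v^-$ exists | $v^-$ | $c_j$ | $h_v$ |
| $g_v$, if $v$ is last | private | $c_j$ | $x_v$ |

For absolute priorities, the lottery lists the families of the students $x_v$ in the reverse of $\lhd$, and then the families of the students $h_v$.

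For partial priorities, the lottery has four parts:

1. all students $g_v$;
2. the students $h_v$ of last nodes;
3. the students $x_v$ in the order $\lhd$, each followed by $h_v$ if $v$ is not last;
4. all carriers.

By (N1), the applicants to the home cell of $w$ are $x_w$ and the carriers of the arcs entering $w$. They all demand it in every matching. Under both lotteries these carriers are behind $x_w$, where for absolute priorities and positive arcs we use (N3). Hence a carrier is never entitled, as long as her cell has one seat. Moreover, $x_w$ has her default key at home, because her sibling lists only the other school.

**Claim 3.** *Suppose that the cells of $v$ and of its out-neighbors are unchanged, and that $g_v$ is admitted if she exists. Then the away cell of $v$ is stable if and only if it holds $x_v$ when $x_v$ is not at home, and $h_v$ otherwise. When it is stable, the carrier of an arc $(v,w)$ has a smaller key than $x_w$ if and only if her sibling holds that cell.*

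*Proof.* Only $x_v$ and $h_v$ apply to the away cell. If $x_v$ is at home, only $h_v$ demands it. Suppose instead that $x_v$ demands it. We check that her key is smaller than that of $h_v$.

Under absolute priorities, $x_v$ is ahead of $h_v$. So the family of $h_v$ has no entitled member, and $h_v$ has her default key. Under partial priorities, $h_v$ has her default key because her sibling is never a provider. If $v$ is not last, $x_v$ is ahead of her. If $v$ is last, $x_v$ inherits the number of $g_v$, who is ahead of her. This proves the first statement.

If the carrier's sibling does not hold the away cell, her family has no provider at $c_j$. The carrier then has her default key and comes after $x_w$.

If the sibling holds the cell, the sibling is entitled. Indeed, $h_v$ holds it only when she alone demands it, and $x_v$ is ahead of $h_v$ whenever $v^+$ exists. So the sibling is the effective provider. Under absolute priorities, the carrier is prioritized and precedes $x_w$. Under partial priorities, she inherits her sibling's number, which is smaller than that of $x_w$. This follows from (N3) if $v$ is not last, and from part 2 of the lottery if $v$ is last. $\square$

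Set $\xi_v^\mu=0$ if $x_v$ is at home, and $\xi_v^\mu=1$ otherwise. A stable private cell admits $g_v$. So under the hypothesis of Lemma 3(ii), Claim 3 applies to the tail of each arc entering $w$. It shows that a carrier precedes $x_w$ exactly when her arc is on. Since the home cell of $w$ is stable, $x_w$ misses it exactly when some such arc is on. This proves (ii).

For (i), take a state that balances all nodes, and admit every $g_v$. If $\xi_v=0$, put $x_v$ at home and $h_v$ in the away cell. If $\xi_v=1$, put $x_v$ in the away cell. These choices determine the keys of all carriers. Give each remaining home cell to its incoming carrier with the smallest key. By Claim 3 and balance, every cell is stable. This completes the proof of Lemma 3. $\square$

### C.5. Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* If $\varphi$ is satisfiable, Lemma 2 and Lemma 3(i) give a contingent stable matching. Conversely, such a matching balances all nodes by Lemma 3(ii). Then $\varphi$ is satisfiable by Lemma 2 with $r=0$. $\square$

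*Proof of Theorem 2.* Suppose that the three displayed conditions hold. If $L=\infty$, the bounds admit class (c) of Theorem 1. Otherwise $M=\infty$, and they admit class (b) if $L\ge2$ and class (a) if $Q\ge2$.

If a condition fails, one of the following cases applies.

- If $F=1$, there are no siblings and deferred acceptance applies.
- If $Q=L=1$, use Proposition 2.
- If $L$ and $M$ are finite, use Proposition 3.
- If $\min\{\Lambda,M\}=1$, lists have length at most one and the schools are independent. For finite $L$, apply Proposition 3 to each school. For $L=\infty$, use Proposition 1. $\square$

*Proof of Theorem 3.* We use the following result (Feige 1998, Section 2.1). For some $\eta>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least $\eta m$ clauses, even if each variable occurs in five clauses.

Apply Lemma 3 to such a formula. A satisfiable formula gives case (i). For a formula of the second kind, take any capacities and any matching, and let $r$ be the number of changed or unstable cells. Each node is within distance two of at most 26 nodes. So at most $26r$ nodes are unbalanced, by Lemma 3(ii). Lemma 2 then gives $130r\ge\eta m$. Since $n=O(m)$, case (ii) holds for a suitable constant $\varepsilon$.

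Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time $2^{o(m)}$ (Impagliazzo et al. 2001). The last statement follows because $n=O(m)$ for every formula. $\square$

## D. Appendix to Section 4.3: Capacity Changes

### D.1. Proof of Theorem 4(a)

**Cutoffs.** Let $n_\gamma$ be the number of applicants to cell $\gamma$. Give each applicant a *sibling ticket* and an *own ticket* for $\gamma$. Order the $2n_\gamma$ tickets with all sibling tickets first, and each kind in lottery order. A cutoff $k_\gamma\in\{0,\dots,2n_\gamma\}$ makes the first $k_\gamma$ tickets *valid*.

A vector of cutoffs defines an assignment in two steps. First, each student *picks* her best listed school at which her own ticket is valid, if there is one. Second, a student *moves* to her sibling's pick if she prefers it to her own pick and her sibling ticket there is valid. If both siblings could move, only one of them does, chosen by a fixed rule. The assignment of a family depends only on which of its own tickets are valid. Let $N_\gamma$ be the number of students assigned to $\gamma$.

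**Claim 4.** *This assignment is contingent stable for any capacities with $q'_\gamma\ge N_\gamma$ for all $\gamma$, and $q'_\gamma=N_\gamma$ whenever $k_\gamma<2n_\gamma$.*

*Proof.* Nobody ends up worse than her pick. So a student who demands $c$ and has a valid own ticket there is assigned to $c$. She is also entitled under $q'$, because the same holds for every student of her level who is ahead of her and demands $c$. Each family present at $c$ has such a member, namely one who picked $c$ and stayed. By Lemma 1, a student who demands $c$ is therefore prioritized exactly when her sibling is at $c$.

Suppose that $s$ prefers $c$ to her assignment. Her own ticket at $c$ is invalid, so the cell is full.

If $s$ has no sibling at $c$, she is not prioritized. Each holder of the cell either moved there and is prioritized, or has a valid own ticket and is ahead of $s$. So $s$ envies nobody.

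If her sibling is at $c$, then neither of them moved, so the sibling ticket of $s$ is invalid. All own tickets of the cell are then invalid. Every holder moved there with a valid sibling ticket, and is thus prioritized and ahead of $s$. Again $s$ envies nobody. $\square$

**A fixed point.** Given $\theta\in\prod_\gamma[0,2n_\gamma]$, round each coordinate independently to an adjacent integer, with mean $\theta_\gamma$. Let $D_\gamma(\theta)$ be the expected value of $N_\gamma$ under these random cutoffs. This function is continuous. By Brouwer's theorem, the map
$$\theta_\gamma\mapsto\min\{2n_\gamma,\ \max\{0,\ \theta_\gamma+q_\gamma-D_\gamma(\theta)\}\}$$
has a fixed point $\theta$. Since $\theta_\gamma=0$ implies $D_\gamma=0<q_\gamma$, the fixed point satisfies
$$D_\gamma\le q_\gamma,\quad\text{with equality if }\theta_\gamma<2n_\gamma.\tag{2}$$

In each cell at most one ticket has uncertain validity, and it belongs to a single family. A *scenario* $o$ of a family $f$ specifies which of its uncertain tickets are valid. Any choice of one scenario per family corresponds to cutoffs $k_\gamma\in\{\lfloor\theta_\gamma\rfloor,\lceil\theta_\gamma\rceil\}$.

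Let $A_{\gamma,f,o}$ be the number of members of $f$ assigned to $\gamma$ in scenario $o$, so that $\sum_\gamma A_{\gamma,f,o}\le2$. The probabilities of the scenarios solve
$$x\ge0,\qquad \sum_o x_{f,o}=1\ \text{ for all }f,\qquad \sum_{f,o}A_{\gamma,f,o}\,x_{f,o}=D_\gamma\ \text{ for all }\gamma.$$

**Rounding.** We follow Nguyen and Vohra (2018). Move to a vertex of the current system and fix its integral variables. Let $\Phi$ be the set of fractional variables. If $\Phi$ is nonempty, delete a cell equation whose coefficients on $\Phi$ sum to at most three, and repeat.

Such an equation exists. Otherwise each remaining cell equation has coefficient sum at least four on $\Phi$, so there are at most $|\Phi|/2$ of them. At most $|\Phi|/2$ family equations involve $\Phi$, since each involves at least two fractional variables. At a vertex, these rows have rank $|\Phi|$ on $\Phi$. So both counts are tight and the rows are independent. Tightness forces every variable in $\Phi$ to have total coefficient two in the remaining cell equations. On $\Phi$, the sum of the cell rows is then twice the sum of the family rows, a contradiction.

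After an equation is deleted, each variable in $\Phi$ changes by less than one. The final integral solution therefore gives cutoffs with $|N_\gamma-D_\gamma|<3$ for all $\gamma$. Set $q'_\gamma=N_\gamma$ if $\theta_\gamma<2n_\gamma$. Otherwise $k_\gamma=2n_\gamma$, and we set $q'_\gamma=\max\{q_\gamma,N_\gamma\}$. By (2) and integrality, $|q'_\gamma-q_\gamma|\le2$. Claim 4 completes the proof. $\square$

### D.2. Proof of Theorem 4(b)

We reduce from 3-SAT in which the variables have three colors and each clause contains one variable of each color. This problem is NP-hard. Given any formula with three literals per clause, make one copy of each variable in each color, and use color $i$ in position $i$ of each clause. Force the copies to agree by a cycle of three implications. Write each implication as two clauses, by adding a new variable of the missing color with either sign.

**Instance Construction.** Let the formula have $m$ clauses, and choose an integer $R>m/\delta$ that also exceeds the prescribed constant. The six levels are the pairs (color, sign), so each literal $\lambda$ has a level $\ell(\lambda)$.

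Each literal $\lambda$ has a school $c_\lambda$. Its *open* cell is in level $\ell(\lambda)$ and has $R$ seats. Its other five cells are *crowded*. Each crowded cell has $2R$ seats and $2KR$ *fillers*, who are students without siblings listing only $c_\lambda$.

A cyclic sequence of literals $(\lambda_1,\dots,\lambda_r)$ defines a family $s_1,\dots,s_r$, with indices taken modulo $r$. Member $s_k$ has level $\ell(\lambda_k)$ and list $c_{\lambda_{k+1}}\succ c_{\lambda_k}$. Create $R$ *variable families* for each pair $(X,\bar X)$, and one *clause family* for the three literals of each clause. The single family-level lottery lists the fillers, then the variable families, then the clause families.

Thus the first choice of $s_k$ is a crowded cell, and her second choice is an open cell.

**Claim 5.** *For any permitted capacities $q'$, a matching is contingent stable if and only if the following hold.*

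1. *Each open cell admits the students who demand it in lottery order, up to its capacity.*
2. *In each variable or clause family, $s_k$ gets her first choice if and only if $s_{k+1}$ gets her second choice.*
3. *The remaining seats of each crowded cell go to its fillers in lottery order.*

*Proof.* A crowded cell has at most $2KR$ seats, so only fillers are entitled there. The members of a family who apply to $c_{\lambda_{k+1}}$ are $s_k$ and $s_{k+1}$, and only $s_{k+1}$ can be a provider. Hence every prioritized applicant to an open cell is herself entitled. The entitled applicants therefore have the smallest keys, and stability of the open cells is equivalent to condition 1.

Given condition 1, $s_k$ is prioritized at her first choice exactly when $s_{k+1}$ gets her second choice. A crowded cell has more than $R$ seats and at most $R$ applicants other than fillers. So it is stable exactly when it admits all prioritized applicants and completes with fillers in lottery order. These are conditions 2 and 3. $\square$

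Suppose that the formula is satisfiable, and keep the original capacities. Send both members of each variable family to the school of its true literal. This fills the open cells of the true literals.

In a clause family, give $s_k$ her first choice if $s_{k+1}$ gets her second choice. Otherwise give $s_k$ her second choice if $\lambda_k$ is false, and leave her unassigned if $\lambda_k$ is true. A member whose literal is true never gets her second choice. So this rule can be applied backward around the cycle, starting from the predecessor of such a member.

The open cell of a false literal is demanded only by members of clause families. There are at most $m<R$ of them, and all are admitted. After the fillers are added, the conditions of Claim 5 hold.

Conversely, take a contingent stable matching for some permitted $q'$. Call $\lambda$ *true* if the open cell of $c_\lambda$ rejects a member of a clause family who demands it. That cell is then full, so it holds at least $(\frac12+\delta)R-m>R/2$ members of variable families. By condition 2, at most one member of each variable family gets her second choice. Hence $X$ and $\bar X$ are not both true.

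Suppose that some clause has no true literal. Then each member of its family gets her first or her second choice. Condition 2 says that $s_k$ gets her first choice if and only if $s_{k+1}$ does not, which is impossible on a cycle of length three. The true literals therefore extend to a satisfying assignment. $\square$
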